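# Graph Verification with Almost Equal Edge Lengths: Betweenness Is Polynomially Weaker than Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

An unweighted graph of bounded degree can be verified with $n^{1+o(1)}$ distance queries, and also with $n^{1+o(1)}$ betweenness queries. We show that the two oracles separate polynomially once edge lengths may vary by any fixed amount, however small. Let all lengths lie in $[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon<1/3$. Then $n^{1+o(1)}$ distance queries still suffice. In contrast, for each fixed maximum degree $\Delta=4k+2$, verification requires $\Omega((\varepsilon n)^{3/2-3/\Delta})$ betweenness queries. For logarithmic degree it requires $\Omega((\varepsilon n/\log n)^{3/2})$. These bounds hold for randomized algorithms, and even for an oracle that lists all shortest paths between two vertices. We also prove that $o(n^2)$ betweenness queries suffice for every fixed degree.

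## 1. Introduction and previous work

In graph verification, we hold a map of a network and must check it against the real network, which we see only through an oracle. In graph learning, we must find the edges without a map. In both problems the cost is the number of queries. A star with one hidden edge between two leaves forces $\Omega(n^2)$ distance queries (Reyzin and Srivastava, 2007), so one usually assumes a bound $\Delta$ on the degree.

Some oracles report how far apart two vertices are. Others report only which way the shortest paths go. For unweighted graphs, the second kind has proved remarkably strong. Kannan et al. (2015) verify a bounded-degree graph with $n^{1+o(1)}$ distance queries, and learn it with $n^{1+o(1)}$ queries that each return a shortest path. Abrahamsen et al. (2016) introduced the betweenness oracle, which only says whether one vertex is on a shortest path between two others. They learn the graph with $\tilde O(n^{3/2})$ such queries, which matched the best bound then known for distance queries. Janardhanan (2017) obtained the corresponding result for verification.

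**Theorem 1 (Janardhanan, 2017)** *A connected unweighted graph of maximum degree $n^{o(1)}$ can be verified with $n^{1+o(1)}$ betweenness queries.*

That paper notes that betweenness should intuitively be much weaker than distance, and ends by asking to which other oracles its technique extends. The bound for learning with distance queries has since been improved to $n^{4/3+o(1)}$ (Buraczewski and Gawrychowski, 2026). The $\Omega(n\log n)$ lower bound for learning due to Bastide and Groenland (2023) applies to both oracles alike. We know of no earlier separation of the two oracles on bounded-degree graphs for verification or for randomized learning.

All of these results assume that the edges have exactly the same length. Link delays and evolutionary distances do not. Some restriction on lengths is needed: in a complete binary tree, an extra edge between two leaves that is slightly shorter than their distance affects only that pair, so both oracles need $\Omega(n^2)$ queries. Goodrich et al. (2025) handle weighted graphs by allowing richer queries. We keep the usual oracles and allow lengths in $[1-\varepsilon,1+\varepsilon]$.

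The distance oracle is unaffected by this change (Theorem 3). Our main result, Theorem 11, is that the betweenness oracle then needs
$$\Omega\big((\varepsilon n)^{3/2-3/\Delta}\big)$$
queries. For fixed $\varepsilon$ this is $\Omega(n^{6/5})$ at degree $10$, and the exponent tends to $3/2$ as the degree grows. For large enough constant degree, the separation remains polynomial even when $\varepsilon=n^{-c}$ with $c<1/3$. The same bound holds for the shortest path oracle. So neither Theorem 1 nor the near-linear learning algorithm of Kannan et al. (2015) extends to almost equal lengths.

The idea is as follows. A star hides an edge because its branches look alike from outside. Under any one metric, bounded degree prevents many branches from looking alike, and the near-linear algorithms exploit this. But the shortest paths of a graph do not determine its metric. We build a bounded-degree graph with two families of up to about $\sqrt n$ branches each. For every pair of branches, one from each family, a small change of lengths makes this pair look alike and changes no shortest path.

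Reweightings that preserve shortest paths were studied by Bernstein et al. (2024), with the aim of reducing the aspect ratio. We control ours with a standard tool, isometric embedding into a Cartesian product (Graham and Winkler, 1985).

### 1.1. The problem

Throughout, $0<\varepsilon<1/3$. A graph is *$\varepsilon$-uniform* if it is connected and every edge has a real length in $[1-\varepsilon,1+\varepsilon]$. The known graph $\hat G=(V,\hat E)$ and the hidden graph $G=(V,E)$ are both $\varepsilon$-uniform. Their metrics are $\hat\delta$ and $\delta$, and $n=|V|$. The known graph has maximum degree at most $\Delta$, where $\Delta\ge2$.

A verification algorithm is given $\hat G$ with its lengths. It must accept if $G=\hat G$, lengths included, and must reject if $E\ne\hat E$. In the remaining case it may do either, which only strengthens a lower bound. A randomized algorithm may err with probability $1/3$.

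**Definition 2** *A **distance query** $(u,v)$ returns $\delta(u,v)$. A **betweenness query** $\mathrm{bet}(u,x,v)$ returns whether $\delta(u,x)+\delta(x,v)=\delta(u,v)$. A **route query** $\{u,v\}$ returns all shortest paths between $u$ and $v$, as sequences of vertices.*

One route query answers any betweenness query with the same ends.

Since $1+\varepsilon<2(1-\varepsilon)$, an edge is shorter than any path with two edges. So for distinct $u,v$ the following are equivalent:

- $uv\in E$;
- $\delta(u,v)\le1+\varepsilon$;
- no third vertex is between $u$ and $v$.

In particular, each of the three oracles determines $E$.

## 2. Upper bounds

Both algorithms in this section compute their queries from $\hat G$. They accept if and only if every answer is the one that $\hat G$ would give. The first is a routine adaptation of the recursive Voronoi method of Kannan et al. (2015). We include it so that both sides of the separation are proved here.

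**Theorem 3** *An $\varepsilon$-uniform graph can be verified deterministically with $n\cdot2^{O(\sqrt{\log n\log\Delta})}$ distance queries. This is $n^{1+o(1)}$ when $\Delta=n^{o(1)}$.*

**Proof** Querying the edges of $\hat G$ establishes $\hat E\subseteq E$. To exclude other edges, fix $s>1$ and split a set $U\subseteq V$ into cells as follows. Put $W=U$. While $|W|\ge|U|/s$, perform one round:

1. Choose $c\in V$ and $\rho\ge0$, with $\rho$ as small as possible, such that $\{v\in W:\hat\delta(c,v)\le\rho\}$ has at least $|U|/s$ vertices.
2. For each $u$ within two edges of $c$ in $\hat G$, query $(u,v)$ for all $v\in W$, and create the cell $\{v\in W:\hat\delta(u,v)<\rho\}$.
3. Remove the set found in step 1 from $W$.

At the end, $W$ becomes one more cell. Every cell has fewer than $|U|/s$ vertices, by the minimality of $\rho$ and the stopping rule. There are at most $s$ rounds. With $\Lambda=\Delta^2+2$, we therefore create at most $s\Lambda$ cells and make at most $s\Lambda|U|$ queries.

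Suppose all answers agree with $\hat G$, and let $xy\in E\setminus\hat E$ have both ends in $U$. We claim that some cell contains both ends. If neither end is ever removed, the last cell does.

Otherwise take the first round that removes an end, say $x$. The pair $(x,y)$ was not queried, since its answer would disagree with $\hat G$. So $x$ is not within two edges of $c$. Let $u$ lie two edges from $c$ along a shortest path to $x$ in $\hat G$. Then $\hat\delta(u,x)\le\rho-2(1-\varepsilon)$, and
$$\hat\delta(u,y)=\delta(u,y)\le\delta(u,x)+1+\varepsilon=\hat\delta(u,x)+1+\varepsilon<\rho .$$
So the cell of $u$ contains $x$ and $y$.

Start with $U=V$ and recursively split every cell with at least two vertices. By the claim, agreement of all answers implies $E\subseteq\hat E$. For $s=n^{1/r}$ there are at most $r$ levels, and the number of queries is at most
$$\sum_{i=0}^{r-1}(s\Lambda)^{i+1}\,n/s^i\le2n^{1+1/r}\Lambda^r .$$
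Take $r=\lceil\sqrt{\log n/\log\Delta}\rceil$. ■

For the betweenness oracle we use the following result. A matching is *induced* if no other edge of the graph joins two of its vertices.

**Lemma 4 (Ruzsa and Szemerédi, 1978)** *A graph on $O(n)$ vertices whose edge set is a union of $O(n)$ induced matchings has $o(n^2)$ edges.*

**Theorem 5** *For fixed $\Delta$, an $\varepsilon$-uniform graph can be verified deterministically with $o(n^2)$ betweenness queries.*

**Proof** For each two-edge shortest path $\sigma=(p,c,q)$ of $\hat G$, query $\mathrm{bet}(p,c,q)$. There are at most $n\Delta^2$ such paths. Let $X_\sigma$ be the set of $x$ for which $\mathrm{bet}(q,p,x)$ holds in $\hat G$, and $Y_\sigma$ the set of $y$ for which $\mathrm{bet}(p,q,y)$ holds in $\hat G$. If these three relations hold in $G$, then
$$2\delta(x,y)\ge\big(\delta(q,x)-\delta(q,y)\big)+\big(\delta(p,y)-\delta(p,x)\big)=2\delta(p,q)\ge4(1-\varepsilon),$$
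so $xy\notin E$. Hence, for $X\subseteq X_\sigma$ and $Y\subseteq Y_\sigma$, all pairs in $X\times Y$ can be certified as non-edges with $|X|+|Y|$ further queries.

Let $H$ be the bipartite graph, on two copies of $V$, of ordered non-edges of $\hat G$ that are not yet certified. Fix a positive integer $K$. While some such $X\times Y$ contains more than $K(|X|+|Y|)$ edges of $H$, certify it. This costs at most $n^2/K$ queries in total. Afterwards, every nonempty subgraph of $H[X_\sigma,Y_\sigma]$ has a vertex of degree at most $2K$. So for each $\sigma$ we can fix an orientation of $H[X_\sigma,Y_\sigma]$ with out-degrees at most $2K$.

For each remaining edge $(x,y)$ of $H$, fix a shortest path $x=p_0,\dots,p_r=y$ in $\hat G$, and put $\sigma_i=(p_i,p_{i+1},p_{i+2})$. Every $\sigma_i$ gives $(x,y)$ an orientation. Since $\sigma_0$ determines $x$, at most $2Kn\Delta^2$ edges are oriented out of $x$ by their $\sigma_0$. Likewise, at most $2Kn\Delta^2$ are oriented out of $y$ by their $\sigma_{r-2}$.

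Every other edge has an index $i$ such that $\sigma_i$ orients it out of $y$ and $\sigma_{i+1}$ orients it out of $x$. Choose one such index for each edge, and group these edges by $(\sigma_i,\sigma_{i+1})$. There are at most $n\Delta^3$ groups, and each has maximum degree at most $2K$.

Within a group, draw an arc from $e$ to $e'\neq e$ if they share an end, or if $\sigma_i$ orients an edge of $H$ from an end of $e$ to an end of $e'$. The out-degrees are at most $4K+8K^2\le12K^2$, so this digraph has a proper colouring with $25K^2$ colours. All ends of the group lie in $H[X_{\sigma_i},Y_{\sigma_i}]$, so each colour class is an induced matching of $H$. By Lemma 4, $H$ has $o(n^2)$ edges. Certify each of them by querying $\mathrm{bet}(x,p_1,y)$. This establishes $E\subseteq\hat E$.

Finally, for each $uv\in\hat E$ and each other neighbour $v'$ of $u$ in $\hat G$, query $\mathrm{bet}(u,v',v)$. All of these are false in $\hat G$. If $uv\notin E$, one of them is true in $G$. The total is $n^2/K+o(n^2)$ for every fixed $K$, which proves the theorem. ■

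## 3. Definitions

We now define the hard instance. It depends on integers $k,m\ge1$. Put
$$h=km,\qquad D=(m+1)^k,\qquad L=\lceil1/(2\varepsilon)\rceil .$$
Note that $2\le L\le1/\varepsilon$.

**Definition 6** *The **grid** $Q\subseteq\{0,1\}^h$ consists of the strings made of $k$ blocks of length $m$, each of the form $0^{m-i}1^i$ with $0\le i\le m$.*

As a subgraph of the hypercube, $Q$ is a product of $k$ paths, and $|Q|=D$. It has three properties.

- **(Q1)** Each string has at most $2k$ neighbours in $Q$.
- **(Q2)** Any two strings are joined by a path in $Q$ that flips each coordinate at most once.
- **(Q3)** Replacing a prefix of a string of $Q$ by zeros gives a string of $Q$.

**Definition 7** *The **book** $B$ has two **spine** vertices $0,1$, joined by an edge, and one **page** for each $a\in Q$. Page $a$ consists of an **apex** $z_a$ and two **arms**. For $s\in\{0,1\}$, arm $s$ is a path with $L$ edges from $s$ to $z_a$. All arms are internally disjoint. The cycle formed by page $a$ and the spine edge is denoted $C_a$.*

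*A **tilt** assigns a number $\tau_a\in(-1,1)$ to each page, subject to*
$$\tau_a+\tau_{a'}>0\quad\text{for all }a\ne a' .$$
*It gives length $1$ to the spine edge. In page $a$, it gives length $1-\tau_a/(2L)$ to each edge of arm $0$ and length $1+\tau_a/(2L)$ to each edge of arm $1$.*

All these lengths lie strictly between $1-\varepsilon$ and $1+\varepsilon$. We write $B^h$ for the Cartesian power, in which an edge moves one coordinate along an edge of $B$.

**Definition 8** *For $a\in Q$, the **funnel** $F_a\subseteq B^h$ consists of $\mathbf z_a=(z_a,\dots,z_a)$ and all tuples*
$$u=(\underbrace{z_a,\dots,z_a}_{j-1},\,p,\,t_{j+1},\dots,t_h),$$
*where $1\le j\le h$, the string $t\in Q$ has $t_1=\dots=t_{j-1}=0$, and $p\neq z_a$ lies on arm $t_j$ of page $a$. We call $j$ the **stage** of $u$ and $t$ its **base**. The vertex $\mathbf z_a$ has stage $h+1$ and base $0^h$.*

The stage and base are determined by $u$. Taking $j=1$ and $p=t_1$ shows that $Q\subseteq F_a$. Moreover, $F_a\cap F_{a'}=Q$ for $a\ne a'$. By (Q3), funnels have the following property.

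- **(F)** If $u\in F_a$ has stage $j\le h$ and base $t$, then replacing $u_j$ by any vertex of arm $0$ of page $a$, including $z_a$, gives a vertex of $F_a$. If $t_j=1$, then $u_j$ may be replaced by any vertex of $C_a$.

**Definition 9** *The **frame** $Z$ is the subgraph of $B^h\times B^h$ induced by*
$$\bigcup_{a\in Q}\big(\{a\}\times F_a\big)\ \cup\ \bigcup_{b\in Q}\big(F_b\times\{b\}\big).$$
*Its **core** is $Q\times Q$. Its **terminals** are $\alpha_a=(a,\mathbf z_a)$ and $\beta_b=(\mathbf z_b,b)$. A **tilting** chooses a tilt separately for each of the $2h$ coordinates. An edge of $Z$ takes its length from the coordinate that it moves.*

Thus each row and each column of the core has its own funnel, which narrows to a terminal.

**Definition 10** *Let $N=2^{\lceil\log_2D\rceil}$ and $\ell=h(L+1)$. The graph $\hat G$ is obtained from $Z$ as follows.*

- *Make each terminal the root of a new complete binary tree with $N$ leaves.*
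- *Attach to each leaf a path with $\ell$ edges, called a **tail**. Its far end is a **tip**.*
- *Attach a path to $(0^h,0^h)$ to bring the number of vertices up to $n$.*

*The new edges have length $1$. The frame has the tilting with $\tau_a=1/2$ for every page in every coordinate.*

*The **territory** $R_a$ consists of $\{a\}\times(F_a\setminus Q)$ and the tree and tails at $\alpha_a$. The territory $S_b$ consists of $(F_b\setminus Q)\times\{b\}$ and the tree and tails at $\beta_b$.*

The territories are pairwise disjoint. The binary trees have depth at most $h$, because $D\le2^h$.

## 4. Main result

**Theorem 11** *Let $0<\varepsilon<1/3$.*

1. *Fix $k\ge1$ and let $\Delta=4k+2$. Whenever $\varepsilon n\ge13k4^k$, some $\varepsilon$-uniform graph on $n$ vertices with maximum degree at most $\Delta$ requires $\Omega\big((\varepsilon n)^{3/2-3/\Delta}\big)$ route queries to verify. The implied constant depends only on $k$.*
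2. *Whenever $\varepsilon n\ge52$, some $\varepsilon$-uniform graph on $n$ vertices with maximum degree $O(\log n)$ requires $\Omega\big((\varepsilon n/\log n)^{3/2}\big)$ route queries to verify.*

*Both bounds hold for the expected number of queries of an adaptive randomized algorithm, even if the hidden graph obeys the same degree bound. They therefore also hold for betweenness queries, and for learning.*

The proof has two steps. We first show that all tiltings give the same shortest paths (Lemma 15). We then choose a tilting that hides an extra edge from almost all queries (Lemma 17). We begin with the size and degree of the construction.

**Lemma 12** *Before the last step of Definition 10, $\hat G$ has at most $13D^2hL$ vertices. Its final maximum degree is at most $4k+2$. Every edge that leaves a territory ends in the core.*

**Proof** We have $|F_a\setminus Q|\le DhL$, so $|Z|\le D^2+2D^2hL$. Each of the $2D$ terminals receives at most $N(\ell+2)\le2D(\ell+2)$ new vertices. Since $L\ge2$, the total is at most $D^2(6hL+4h+9)\le13D^2hL$.

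Let $u\in F_a\setminus Q$ have stage $j$. The only vertex of $Z$ with second component $u$ is $(a,u)$. So all its neighbours in $Z$ lie in $\{a\}\times F_a$. Together with the symmetric statement for columns, this proves the claim about territories.

A move from $u$ along a spine edge changes the base to a neighbour in $Q$, so there are at most $2k$ such moves. A move along an arm can stay in $F_a$ only if it is in coordinate $j-1$ or $j$, so there are at most $4$. Hence $(a,u)$ has degree at most $2k+4\le4k+2$ in $Z$. Columns are symmetric.

A core vertex has at most $4k$ neighbours in the core and one in each of its two funnels. The vertex $(0^h,0^h)$ has only $2k$ core neighbours, which leaves room for the padding path. A terminal has at most two neighbours in $Z$ and two in its tree. Vertices outside $Z$ have degree at most $3$. ■

### 4.1. Changing the lengths without changing the routes

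**Lemma 13** *All tilts give $B$ the same shortest paths. Under every tilt, the metric $d$ of $B$ has the following properties.*

- **(a)** *Two vertices of $C_a$ have a unique shortest path, namely the arc of $C_a$ with at most $L$ edges. In particular, $d(0,z_a)=L-\tau_a/2$ and $d(1,z_a)=L+\tau_a/2$.*
- **(b)** *If $p\ne z_a$ is on arm $s$ of page $a$, then $d(p,1-s)=d(p,s)+1$.*
- **(c)** *For $a\ne a'$, the shortest path from $z_a$ to $z_{a'}$ passes through $0$.*

**Proof** Consider an arc of $C_a$ with $j$ edges, of which $j_0$ are on arm $0$ and $j_1$ are on arm $1$. Its length is $j+(j_1-j_0)\tau_a/(2L)$, which differs from $j$ by less than $1/2$. The cycle has $2L+1$ edges, so the two arcs between a pair of vertices have different numbers of edges. The one with fewer edges is therefore strictly shorter.

A path between two vertices of $C_a$ that leaves $C_a$ traverses both arms of another page. These have total length $2L>1$ and can be replaced by the spine edge. This proves (a). Statement (b) follows, since the arc from $p$ through $s$ to $1-s$ has at most $L$ edges.

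It remains to consider non-spine vertices $p,p'$ in different pages. Every path between them meets the spine. Their shortest paths are obtained by joining the unique shortest paths from $p$ to $s$ and from $s$ to $p'$, for those $s\in\{0,1\}$ that minimize $d(p,s)+d(s,p')$.

Put $g(p)=d(p,1)-d(p,0)$. The set of minimizers depends only on whether $g(p)+g(p')$ is positive, zero or negative. By (a) and (b), we have $g(z_a)=\tau_a$. At the other vertices of the page, $g=1$ on arm $0$ and $g=-1$ on arm $1$. There are three cases.

- If neither vertex is an apex, the sum does not depend on the tilt.
- If exactly one is an apex, the sum has the sign of the other term, because $|\tau_a|<1$.
- If both are apexes, the sum is $\tau_a+\tau_{a'}>0$.

In each case the minimizers do not depend on the tilt. The last case also gives (c). ■

Call a path in a Cartesian power of $B$ *straight* if each coordinate traces a shortest path of $B$. By Lemma 13, this notion does not depend on the tilts. The paths in (Q2) are straight. If each $t_i$ is on a shortest path from $u_i$ to $v_i$, then a straight path from $u$ to $t$ followed by one from $t$ to $v$ is straight.

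**Lemma 14** *Any two vertices $u,v$ of a funnel $F_a$ are joined by a straight path inside $F_a$.*

**Proof** Suppose the stage $j$ of $u$ is smaller than the stage of $v$. Then $v_j=z_a$. Move $u_j$ along its arm to $z_a$. This is a shortest path by Lemma 13(a), it stays in $F_a$ by (F), and it raises the stage by one. By repeating this step we may assume that $u$ and $v$ have the same stage $j$. If $j=h+1$, then $u=v$.

Otherwise let $t,t'$ be their bases. By symmetry, assume $t_j\le t'_j$. Let $t''$ be $t'$ with its $j$th entry replaced by $t_j$. By (Q3), $t''\in Q$. The strings $t$ and $t''$ agree in their first $j$ entries, so the path between them given by (Q2) changes only later entries. Apply these changes to $u$, keeping its first $j$ coordinates fixed. Each tuple obtained is in $F_a$, with the current string as its base.

The resulting tuple can differ from $v$ only in coordinate $j$. Move that coordinate to $v_j$ along the shortest path, which lies in $C_a$. If $t'_j=0$, both ends are on arm $0$, and so is the path. If $t'_j=1$, all of $C_a$ is allowed. In both cases (F), applied to $v$, shows that we stay in $F_a$. ■

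**Lemma 15 (Route invariance)** *Under every tilting, the distance between two vertices of $Z$ is the sum of the distances between their coordinates. All tiltings give $\hat G$ the same shortest paths.*

**Proof** We first show that any two vertices of $Z$ are joined by a straight path in $Z$. Up to exchanging rows and columns, there are three cases.

*Same row.* For $(a,u)$ and $(a,v)$ with $u,v\in F_a$, use Lemma 14.

*A row and a column.* For $(a,u)$ and $(v,b)$ with $u\in F_a$ and $v\in F_b$, go from $(a,u)$ to $(a,b)$ and then to $(v,b)$, using Lemma 14 twice. The two parts move disjoint sets of coordinates.

*Different rows.* Consider $(a,u)$ and $(a',v)$, where $a\ne a'$, $u\in F_a$ and $v\in F_{a'}$. We may assume that the stage $j$ of $u$ is at most the stage of $v$. Let $t$ be the base of $u$. Each $t_i$ is on a shortest path from $u_i$ to $v_i$:

- If $i<j$, then $u_i=z_a$, $v_i=z_{a'}$ and $t_i=0$, so Lemma 13(c) applies.
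- If $i=j$, every path from $u_j$ to $v_j$ meets the spine. By Lemma 13(b), some shortest one passes through $t_j$.
- If $i>j$, then $t_i=u_i$.

Go from $(a,u)$ to $(a,t)$ by Lemma 14, then to $(a',t)$ by (Q2), and then to $(a',v)$ by Lemma 14. This path is straight.

Now fix a tilting. The length of any path in $Z$ is at least the sum of the coordinate distances between its ends, with equality exactly when the path is straight. Straight paths exist, so the distance equals this sum, and the shortest paths of $Z$ are exactly its straight paths. These do not depend on the tilting. The rest of $\hat G$ consists of trees attached at single vertices, so the shortest paths of $\hat G$ do not depend on it either. ■

### 4.2. Hiding an edge

**Lemma 16** *For all $a,b\in Q$ there is a tilting whose metric $d_{ab}$ on $\hat G$ satisfies $d_{ab}(\alpha_a,\beta_b)\le2hL$ and*
$$|d_{ab}(q,\alpha_a)-d_{ab}(q,\beta_b)|\le\tfrac12\quad\text{for every core vertex }q .$$

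**Proof** Let $\theta=1-1/(2h)$. In coordinate $i$ of the second component, set $\tau_a=(1-2b_i)\theta$. In coordinate $i$ of the first component, set $\tau_b=(1-2a_i)\theta$. In each coordinate, give all other pages the value $1-1/(4h)$. This exceeds $\theta$, so each coordinate has a valid tilt.

By Lemma 13(a), in coordinate $i$ of the second component, $z_a$ is at distance $L-\theta/2$ from the spine vertex $b_i$ and at distance $L+\theta/2$ from $1-b_i$. The same holds for $z_b$ and $a_i$ in the first component. Write $\|\cdot\|$ for the $\ell_1$ norm. For a core vertex $q=(a',b')$, Lemma 15 gives
$$d_{ab}(q,\alpha_a)=\|a'-a\|+\theta\|b'-b\|+h(L-\theta/2),$$
$$d_{ab}(q,\beta_b)=\theta\|a'-a\|+\|b'-b\|+h(L-\theta/2).$$
These differ by at most $(1-\theta)h=1/2$. Adding them for $q=(a,b)$ gives $d_{ab}(\alpha_a,\beta_b)\le2hL$. ■

For tips $x\in R_a$ and $y\in S_b$, let $G_{xy}$ be obtained from $\hat G$ by switching to the tilting of Lemma 16 and adding an edge $xy$ of length $1$. This graph is $\varepsilon$-uniform and has maximum degree at most $4k+2$. There are $(DN)^2$ such graphs, and a verification algorithm must reject each of them. A route query *exposes* $(x,y)$ if its answers in $\hat G$ and $G_{xy}$ differ.

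**Lemma 17** *A route query exposes at most $2N$ pairs $(x,y)$.*

**Proof** Suppose $\{u,v\}$ exposes $(x,y)$, with $x\in R_a$ and $y\in S_b$. Let $d=d_{ab}$, which is the metric of $G_{xy}$ with the edge $xy$ removed.

If no shortest path from $u$ to $v$ in $G_{xy}$ used the edge $xy$, the answer would be the set of shortest paths under $d$. By Lemma 15, this is the answer in $\hat G$. So some shortest path uses $xy$. After exchanging $u$ and $v$ if necessary,
$$d(u,x)+1+d(y,v)\le d(u,v). \tag{1}$$

We first show that $u\in R_a$ and $v\in S_b$. By (1) and the triangle inequality, $d(u,x)+1\le d(u,y)$. Suppose $u\notin R_a$. By Lemma 12, a shortest path from $u$ to $x$ under $d$ contains a core vertex $q$. All tips are equally far from their terminals, so Lemma 16 gives $d(q,y)\le d(q,x)+1/2$. Hence
$$d(u,y)\le d(u,q)+d(q,y)\le d(u,x)+\tfrac12,$$
a contradiction. So $u\in R_a$, and by symmetry $v\in S_b$.

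Next we show that $u$ is on the tail of $x$ or $v$ is on the tail of $y$. Let $x_0,y_0$ be the leaves at which these tails begin. If neither statement holds, then $d(u,x)=d(u,x_0)+\ell$ and $d(y,v)=\ell+d(y_0,v)$. Combining (1) with $d(u,v)\le d(u,x_0)+d(x_0,y_0)+d(y_0,v)$ gives
$$2\ell+1\le d(x_0,y_0)\le2h+d(\alpha_a,\beta_b)\le2h+2hL=2\ell,$$
again a contradiction.

The territories are disjoint, so the query determines $a$ and $b$, and which of its two vertices plays the role of $u$. The tails are also disjoint. If $u$ is on the tail of $x$, then $x$ is determined and there are $N$ choices for $y$. The other case likewise gives at most $N$ pairs. ■

**Proof** [Proof of Theorem 11] Suppose $13D^2hL\le n$, so that $\hat G$ is defined. Consider a verification algorithm that makes $T$ route queries in expectation when the hidden graph is $\hat G$. Choose one of the $(DN)^2$ pairs $(x,y)$ uniformly at random. Run the algorithm on $\hat G$ and on $G_{xy}$ with the same random bits.

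The two runs are identical unless a query of the first run exposes $(x,y)$. The first run is independent of $(x,y)$. By Lemma 17, the runs differ with probability at most $2NT/(DN)^2$. The first run accepts with probability at least $2/3$, and the second with probability at most $1/3$. Therefore
$$T\ge D^2N/6\ge D^3/6 .$$

For part 1, let $m\ge1$ be the largest integer with $13(m+1)^{2k}kmL\le n$. It exists because $n/L\ge\varepsilon n\ge13k4^k$. By maximality, $13k(m+2)^{2k+1}>\varepsilon n$. Since $m+1\ge(m+2)/2$,
$$D^3=(m+1)^{3k}\ge8^{-k}\left(\frac{\varepsilon n}{13k}\right)^{3k/(2k+1)},\qquad\text{where}\quad\frac{3k}{2k+1}=\frac32-\frac3\Delta .$$

For part 2, take $m=1$, and let $k\ge1$ be the largest integer with $13\cdot4^kkL\le n$. Then $k\le\frac12\log_2n$, so the maximum degree is $O(\log n)$. By maximality, $D^2=4^k>\varepsilon n/(52(k+1))$. Hence $D^3=\Omega((\varepsilon n/\log n)^{3/2})$.

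An algorithm that learns $E$ also solves verification, so both bounds apply to learning. ■

**Remark 18** *The value $1/2$ in Definition 10 can be replaced by any number in $(0,1)$. So the lengths of the known graph can be arbitrarily close to $1$.*

*The bound also holds when $\hat G$ has unique shortest paths. Number its edges and add $\eta2^{-i}$ to the length of the $i$th edge, in $\hat G$ and in every $G_{xy}$. For small enough $\eta>0$, this breaks all ties in $\hat G$, and breaks them in the same way under each of the finitely many tiltings used. The two contradictions in Lemma 17 have slack at least $1/2$, so they are unaffected.*

## 5. Open problems

We have not determined the exact exponent. For fixed $\varepsilon$ and $\Delta=4k+2$, the number of betweenness queries needed lies between $\Omega(n^{3/2-3/\Delta})$ and $o(n^2)$. Lemma 4 alone cannot give a polynomial saving, because there are graphs with $n^{2-o(1)}$ edges that satisfy its hypothesis (Ruzsa and Szemerédi, 1978). It would be interesting to know whether such graphs can be used to raise the lower bound above $n^{3/2}$.

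Our proof needs the known lengths to differ from $1$, although by an arbitrarily small amount. With all lengths equal, the two routes between a pair of apexes tie, and a betweenness query can detect that the tie has been broken. We do not know the complexity of verifying an exactly unweighted graph against a hidden graph that is only $\varepsilon$-uniform.
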